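# The Width of Normal Confidence Intervals in Adaptive Experiments: Two Arms versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

After an adaptive experiment, a studentized statistic can be brought close to normal at the cost of a wider confidence interval. We determine this cost for Gaussian outcomes, horizon $T$, and assignment probabilities bounded below by a multiple of $t^{-\alpha}$. We require the statistic to be within $\epsilon$ of normal under every design, and we minimize its worst-case expected width, relative to the naive interval, over all procedures that use the logged data. For a treatment effect in an experiment with three or more arms, the minimum is asymptotic to $c(\epsilon)\epsilon^{-1}\sqrt{2\log\log(\epsilon^2T^\alpha)}$, with an explicit constant, until it saturates at order $T^{\alpha/2}$. Polynomial accuracy therefore costs a polynomial factor in width. With two arms, in contrast, a fixed weighting of the outcomes is exactly normal under every design and has relative width at most $\sqrt{1+\frac12\log T}$. For two arms, and for the value of a single arm, we find the optimal width at every accuracy up to constants.

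## 1 Introduction

Experiments that steer assignments toward promising arms produce data on which the usual $z$-statistics need not be normal. Hadad, Hirshberg, Zhan, Wager and Athey (2021) showed how to repair this. Their variance-stabilizing weights give an asymptotically normal statistic for the value $Q(w)$ of an arm. The method uses only logged data, and it works under any design whose assignment probabilities $e_t(w)$ stay above a floor of order $t^{-\alpha}$, with $\alpha<1$. They left open how small the worst-case expected width of a normal confidence interval can be.

The question is most pressing for treatment effects, as a two-stage example shows. There are three arms with $\mathcal N(0,1)$ outcomes, and the target is $\Delta=Q(1)-Q(2)$. In the first half of the trial, arm 1 receives all the probability that the floor allows. If its sample mean is then positive, the second half goes in the same way to arm 2. Otherwise it goes to arm 3.

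Hadad et al. offer two estimators of $\Delta$. The first uses the same weights $h_t$ for both arms, and its variance scales as $\sum_t h_t^2\{1/e_t(1)+1/e_t(2)\}/(\sum_t h_t)^2$. One of the two arms is always at the floor, so this is at least of order $T^{\alpha-1}$, even on runs in which both arms are observed about $T/2$ times.

The second estimator weights the arms separately and has variance of order $1/T$ on those runs. But its central limit theorem (their Theorem 4) requires the ratio of the two variance estimates to converge to a constant, which fails here. Let $G$ be the first-stage $z$-score, and let $Z_w$ be the studentized statistic for arm $w$ under their constant allocation weights. The statistic for $\Delta$ behaves like $(Z_1-Z_2)/\sqrt2$ if $G>0$ and like $-Z_2$ otherwise. Since $G$ and $Z_1$ have limiting correlation $1/\sqrt2$, the limit has mean about $0.2$.

So one estimator is wide and the other is not normal. In this paper we show that every procedure must trade width against normality, and we compute the trade-off. The table gives the smallest possible width, relative to the naive interval, when the normal approximation must have error at most $\epsilon$. The constant $c(\epsilon)$ is defined in (3).

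| Target | $\epsilon$ fixed | $\epsilon=T^{-\beta}$, $0<\beta<\alpha/2$ | $\epsilon=T^{-\beta}$, $\alpha/2\le\beta\le1$ |
|---|---|---|---|
| Arm value, or effect with two arms | $\sim\frac{c(\epsilon)}{\epsilon}\sqrt{2\log\log T}$ | $\asymp\sqrt{\log T}$ | $\asymp\sqrt{\log T}$ |
| Effect with three or more arms | $\sim\frac{c(\epsilon)}{\epsilon}\sqrt{2\log\log T}$ | $\sim T^\beta\sqrt{(\log\log T)/(2\pi)}$ | $\asymp T^{\alpha/2}$ |

A third arm, which does not appear in the estimand, turns a logarithmic cost into a polynomial one. In the bottom right cell, no procedure improves in order on discarding all data beyond what the floor guarantees.

Conservative intervals behave differently. They need a relative width of only $O(\sqrt{\log\log T})$ for any fixed number of arms (Howard et al., 2021), so lower bounds based on coverage alone cannot detect these effects. Section 4 reviews this and other related work.

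## 2 Normal Intervals from Logged Data

There are $K\ge2$ arms and $T$ periods. In period $t$, an arm $W_t$ is drawn with probabilities $e_t(\cdot)$. We then observe $Y_t$, equal to $Q(W_t)$ plus independent $\mathcal N(0,1)$ noise. A *design* specifies $e_t$ as a function of earlier arms and outcomes, subject to
$$e_t(w)\ge f_t:=f_1t^{-\alpha}.\tag{1}$$
The parameters $K$, $\alpha\in(0,1)$ and $f_1\in(0,1/K]$ are fixed, and constants $C$ may depend on them. We write $m=\sum_{t\le T}f_t\asymp T^{1-\alpha}$. An *experiment* is a design together with a vector $Q\in[0,1]^K$.

The target $\psi=\psi(Q)$ is either the arm value $Q(1)$ or the effect $\Delta=Q(1)-Q(2)$. We call the arms that appear in it *relevant*. Let $N_w$ be the number of pulls of arm $w$. The naive interval is centered at the sample-mean estimate $\hat\psi^{\rm AVG}$ and uses the variance $V^{\rm AVG}=\sum_{w\text{ relevant}}1/N_w$.

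### 2.1 Accuracy and width

A *procedure* maps the log $(e_t,W_t,Y_t)_{t\le T}$, and possibly some independent randomness, to an estimate $\hat\psi$ and a number $\hat V>0$. Its form is unrestricted. We call it *$\epsilon$-normal* if, in every experiment,
$$\sup_z\left|\mathbb P\left(\frac{\hat\psi-\psi}{\hat V^{1/2}}\le z\right)-\Phi(z)\right|\le\epsilon .$$
Equivalently, all of its one-sided normal intervals have coverage within $\epsilon$ of nominal. Its *relative width* is $\Omega=(\hat V/V^{\rm AVG})^{1/2}$. We study
$$\omega_T(\epsilon)=\inf_{\epsilon\text{-normal procedures}}\ \sup_{\text{experiments}}\mathbb E[\Omega].\tag{2}$$
Limits are taken as $T\to\infty$ along arbitrary sequences $\epsilon=\epsilon_T\in[1/T,1/4]$. Throughout,
$$x=\epsilon^2T^\alpha,\qquad y=\epsilon^2\log T .$$

The sharp constant in our results is
$$c(\epsilon)=\int_0^1g(\epsilon,u)\,du,\qquad g(\epsilon,u)=\frac{2\epsilon}{\Phi^{-1}(u+\epsilon)-\Phi^{-1}(u-\epsilon)},\tag{3}$$
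where $g=0$ unless $\epsilon<u<1-\epsilon$. With $\varphi$ the normal density, $g$ is the harmonic mean of $\varphi\circ\Phi^{-1}$ over $[u-\epsilon,u+\epsilon]$. It is therefore less than one, and it extends continuously to $[0,1/3]\times[0,1]$. Hence $c$ is positive and continuous on $[0,1/3]$, with $c(0)=\int\varphi^2=1/(2\sqrt\pi)$.

### 2.2 A pilot-based estimator

The floor almost always supplies $n_0=\lfloor m/2\rfloor$ outcomes from each arm. We call the first $n_0$ outcomes of each relevant arm the *pilot*. Let $\hat\psi_0$ be the sample-mean estimate from the pilot, and let $V_0$ be its variance, which is $1/n_0$ or $2/n_0$. The pilot statistic is normal, but its interval is wide. We use its error to perturb the estimate from the remaining data.

Fix a small $\gamma>0$, and set
$$\epsilon_1=(1-\gamma)\epsilon,\qquad \ell=(1+\gamma)\sqrt{2\log\log x},\qquad n_*=\lceil n_0\ell/\epsilon^2\rceil .$$
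If the pilot is incomplete, report $(0,1/T)$. Otherwise, if some relevant arm has fewer than $n_0+n_*$ pulls, report $(\hat\psi_0,V_0)$.

In the remaining case, let $\hat\psi_1$ and $V_1$ be the naive estimate and variance computed without the pilot. Put
$$\hat U=\Phi\big((\hat\psi_0-\hat\psi_1)/V_0^{1/2}\big),\qquad \hat g=\max\{g(\epsilon_1,\hat U),\gamma\}.$$
By (3), the set $\{z:|\Phi(z)-\hat U|\le\epsilon_1\}$ contains a closed interval of length $2\epsilon_1/\hat g$. Take the one whose midpoint $\hat z$ is nearest zero, and report
$$\hat V^{1/2}=\frac{\ell\hat g}{\epsilon_1}V_1^{1/2},\qquad \hat\psi=\hat\psi_1+\hat z\,\hat V^{1/2}.\tag{4}$$
This procedure uses neither the propensity scores nor external randomness.

**Proposition 1.** *For either target and any $K\ge2$, the pilot alone gives $\omega_T(\epsilon)=O(T^{\alpha/2})$. If $x\to\infty$, the procedure (4), with $\gamma\to0$ slowly enough, gives*
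$$\omega_T(\epsilon)\le(1+o(1))\frac{c(\epsilon)}{\epsilon}\sqrt{2\log\log x}.$$

### 2.3 Optimal widths for arm values

The procedure (4) does not remove the bias of the sample mean. It only adds enough variance to hide that bias. For an arm value, one can do much better when $\epsilon$ is small.

**Theorem 2.** *Let $\psi=Q(1)$ and $K\ge2$. If $y\to\infty$, then*
$$(1-o(1))\frac{c(\epsilon)}{\epsilon}\sqrt{2\log y}\ \le\ \omega_T(\epsilon)\ \le\ \frac{C}{\epsilon}\sqrt{\log y}.$$
*The lower bound is attained, including its constant, when $\log(1/\epsilon)=o(\log\log T)$. If $y=O(1)$, then $\omega_T(\epsilon)\asymp\sqrt{\log T}$.*

Thus accuracy beyond $(\log T)^{-1/2}$ costs only a further constant factor.

## 3 Normal Intervals for Treatment Effects

### 3.1 Two arms

Consider a weighted sum of outcomes in which each weight is fixed before its outcome is seen. The sum gives an exact pivot for $\Delta$ if the two arms receive the same total weight and the squared weights have a deterministic sum. With two arms, both conditions can be met automatically. Define
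$$b_n=\sqrt{n(T-n)/T},\qquad s_n=b_n-b_{n-1},\qquad \kappa_T=\sum_{n=1}^Ts_n^2 .$$
Writing $Y_{w,i}$ for the $i$-th outcome observed on arm $w$, set
$$\hat\Delta=\frac1{b_{N_1}}\Big(\sum_{i\le N_1}s_iY_{1,i}-\sum_{i\le N_2}s_iY_{2,i}\Big),\qquad \hat V=\kappa_TV^{\rm AVG}.\tag{5}$$
The scores satisfy $s_{T+1-i}=-s_i$. In effect, arm 1 takes scores from the left end of the list $s_1,\dots,s_T$ and arm 2 takes them from the right end. Whatever the design does, each score is used once.

**Proposition 3.** *Let $K=2$. Under any design, with or without the floor (1), there is an exactly standard normal variable that equals $(\hat\Delta-\Delta)/\hat V^{1/2}$ whenever both arms have been pulled. Moreover, $\kappa_T\le1+\frac12\log T$.*

At $T=10^5$ the relative width is at most $2.6$. The result also covers deterministic algorithms such as UCB. By the next theorem, the width has optimal order whenever $\epsilon=O((\log T)^{-1/2})$.

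**Theorem 4.** *All conclusions of Theorem 2 hold for $\psi=\Delta$ when $K=2$.*

### 3.2 Three or more arms

With a third arm, the design can abandon both relevant arms at once. Our main result says that the simple procedure (4) is then optimal, including its constant.

**Theorem 5.** *Let $\psi=\Delta$ and $K\ge3$. If $x=\epsilon^2T^\alpha\to\infty$, then*
$$\omega_T(\epsilon)=(1+o(1))\frac{c(\epsilon)}{\epsilon}\sqrt{2\log\log x}.$$
*If $x=O(1)$, then $\omega_T(\epsilon)\asymp T^{\alpha/2}$.*

For example, take any procedure whose worst-case expected relative width is $O((\log T)^p)$, with $p>0$. For large $T$, its normal approximation has error greater than $(\log T)^{-p}$ in some experiment.

The hard designs work as follows. Arms 1 and 2 take turns at rapidly growing sample sizes. A turn ends when the current arm has an unusually large error, and we note the sign of its contribution to the error in $\Delta$. Later data reveal all these signs to the analyst except the last two.

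One design switches to arm 3 at a randomly chosen sign change from $+$ to $-$. The other switches at a change from $-$ to $+$. The next-to-last sign belongs to the less sampled arm, so it dominates the error, and the two designs have opposite biases. Yet the two kinds of sign change alternate in any sequence. This lets us match the two designs exactly, apart from the few observations that the floor supplies.

## 4 Related literature

The closest work is Hadad et al. (2021), from which we take the design class (1) and the question. Their weights build on Luedtke and van der Laan (2016), and Zhang, Janson and Murphy (2020) use a related standardization for batched designs. These papers do not give lower bounds on the width of normal intervals.

Online debiasing (Deshpande et al., 2018; Khamaru et al., 2021) obtains normality without propensity scores. The version of Khamaru et al. covers contrasts and inflates the variance by slightly more than $\log T$. It lets a Gaussian term dominate a residual bias, an idea that (4) shares. Ying, Khamaru and Zhang (2023) point out that this bias vanishes slowly. For arm values they avoid it by giving the $n$-th outcome a weight of roughly $n^{-1/2}$, and our $\sqrt{\log T}$ upper bound for arm values is a variant of their construction. Theorem 5 shows that, for contrasts with three arms, slow convergence cannot be avoided at any polylogarithmic width.

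Obtaining exact normality from a deterministic total variance is a familiar device in adaptive clinical trials (Fisher, 1998; Robertson and Wason, 2019). What Proposition 3 adds is a fixed list of scores that works for every two-arm design and has optimal order of width.

Iterated-logarithm lower bounds go back to Farrell (1964). Recent versions for confidence intervals appear in Vovk and Wang (2026) and Shihab and Habib (2026). Khamaru et al. (2021) and Lattimore (2023) prove logarithmic lower bounds for adaptive linear regression. These results concern risk or coverage rather than the accuracy of a normal approximation. Chen and Andrews (2023) characterize optimal inference conditional on the realized design, whereas our requirement is unconditional. To our knowledge, the trade-off in $\epsilon$, its sharp constant, and the separation between two and three arms are new. Our lower bounds follow Le Cam's method of comparing two mixtures.

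## 5 Discussion

Accurate normal inference under all designs is cheap for arm values and for two-arm comparisons. For a comparison inside a larger experiment, halving the approximation error essentially doubles the width, until one is reduced to the data guaranteed by the floor. An analyst who needs only coverage then has good reason to prefer conservative intervals. Several questions remain.

*What can be gained from knowing the algorithm?* Our lower bounds apply to every procedure whose guarantee covers all designs satisfying (1), even if it is tuned to one of them. They do not apply to a procedure that is valid only for one known algorithm. We have not determined the optimal width for Thompson sampling alone.

*What happens with other outcome distributions?* The lower bounds hold in any model that contains ours. We have proved the matching upper bounds only for Gaussian outcomes with a known common variance.

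*What are the remaining constants?* We have found only the order of $\omega_T(\epsilon)$ when $x$ is bounded in Theorem 5, and when $\epsilon$ is at most a negative power of $\log T$ in Theorems 2 and 4.

## Appendix A. A general lower bound

### A.1 Setting

**Streams.** Write $Y_{w,i}=Q(w)+\xi_{w,i}$, where the *streams* $(\xi_{w,i})_{i\ge1}$ consist of independent standard normals drawn in advance. The decision to observe an entry never depends on unobserved entries. Conditionally on what has been observed, the unobserved entries are therefore still independent standard normals.

By (1), $N_w$ stochastically dominates a sum of independent Bernoulli$(f_t)$ variables. Chernoff's bound gives
$$\mathbb P(N_w<m/2)\le e^{-m/8}=o(1/T).\tag{6}$$

**Strategies.** A *strategy* makes finitely many requests $(w,n)$, with $w\in\{1,2\}$, and then halts. The request $(w,n)$ reveals $\xi_{w,1},\dots,\xi_{w,n}$. Each decision may depend on the noise revealed so far and on an independent seed. The *record* is the list of requests together with the revealed noise. We write $n_w$ for the largest request to arm $w$, with $n_w=0$ if there is none.

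To *favor* an arm is to hold all other arms at the floor. The favored arm then has probability at least $1/K$. Fix a *final arm* $w^*\in\{2,3\}$. We execute a list of requests by favoring $w$ until it has at least $n$ pulls, for each $(w,n)$ in turn, and favoring $w^*$ afterwards. Execution ends at time $T$ in any case.

A law $\nu$ on records induces a law $P_\nu$ of the log and $Q$, as follows. Draw a record from $\nu$. Independently draw $Q$ uniformly on $[0,1]^K$, the unrevealed noise, and the assignment randomness. Then execute the requests.

If $\nu$ is the law of a strategy's record, then $P_\nu$ is a mixture of experiments. Indeed, for each fixed $Q$ and seed, running the strategy on the observed values $Y_{w,i}-Q(w)$ is a design satisfying (1).

For $d\in\mathbb R^K$, let $R-d$ denote the record with the same requests as $R$ and with revealed noise $\xi_{w,i}-d_w$. Let $v(R)$ be the sum of $1/n_w$ over the relevant arms other than $w^*$.

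### A.2 From matched records to wide intervals

**Lemma 6.** *Suppose that $Z\ge Z'$, and that both distribution functions are uniformly within $\delta\in(0,1/3]$ of $\Phi$. Then*
$$\mathbb E\min\{1/(Z-Z'),\,1/\delta\}\ge c(\delta)/(2\delta).$$

*Proof.* Let $F$ and $\tilde F$ be the distribution functions of $Z$ and $Z'$. For $s>0$,
$$\mathbb E(s-Z+Z')_+=\int\mathbb P(Z\le z,\ Z'>z-s)\,dz\ge\int\big(F(z)-\tilde F(z-s)\big)_+dz,$$
with equality for the quantile coupling. That coupling therefore minimizes $\mathbb E\Psi(Z-Z')$, where
$$\Psi(r)=\int_{2\delta}^\infty2s^{-3}(s-r)_+\,ds .$$
The function $\Psi$ is nonnegative and decreasing. It equals $1/r$ for $r\ge2\delta$, and it is at most $\min\{1/r,1/\delta\}$ for $r\ge0$.

For $\delta<u<1-\delta$ we have $F^{-1}(u)-\tilde F^{-1}(u)\le2\delta/g(\delta,u)$, and the right side exceeds $2\delta$. Thus $\mathbb E\Psi(Z-Z')\ge\int_0^1g(\delta,u)\,du/(2\delta)$. ∎

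**Theorem 7.** *Let $R$ be a random record whose requests are uniformly $o(T)$. Let $d$ be a random vector, defined jointly with $R$, that vanishes outside the coordinates $\{1,2\}\setminus\{w^*\}$. Suppose that, for some $a>0$ and $p\ge0$:*

*(a) the laws of $R$ and of $R-d$ are each within $o(\epsilon)$, in total variation, of the law of some strategy's record;*

*(b) $\sqrt m\,\mathbb E\|d\|_1=o(\epsilon)$;*

*(c) $\psi(d)\ge0$ almost surely, and $\psi(d)\ge2a\sqrt{v(R)}$ with probability at least $1-p$.*

*Then $\omega_T(\epsilon)\ge\big(c(\epsilon)-2p-o(1)\big)\,a/\epsilon$.*

*Proof.* Generate the log and $Q$ from $R$, and put $Q'=Q+d$. The same log results from the record $R-d$, the means $Q'$, and the unrevealed noise shifted by $-d$.

**Two explanations of one log.** Condition on $R$, $d$ and the assignments. Then $Q'$ is uniform on a cube shifted by $d$. Independently, the $(N_w-n_w)_+$ shifted unrevealed entries used from stream $w$ are independent $\mathcal N(-d_w,1)$ variables.

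For $w\ne w^*$, pulls beyond the $n_w$-th occur only at the floor, so $\mathbb E[(N_w-n_w)_+\mid R,d]\le m$. The total variation distance between the law of $(\text{log},Q')$ and $P_{\mathrm{law}(R-d)}$ is thus at most
$$\mathbb E\sum_w|d_w|\big(1+(N_w-n_w)_+^{1/2}\big)\le(1+\sqrt m)\,\mathbb E\|d\|_1 .$$
By (a) and (b), each of $(\text{log},Q)$ and $(\text{log},Q')$ is within some $\eta=o(\epsilon)$ of a mixture of experiments.

**Sample sizes.** Serving the requests takes expected time at most $K(n_1+n_2)=o(T)$. So with probability $1-o(1)$ we have $N_1\ge n_1$, $N_2\ge n_2$ and $N_{w^*}\ge T/(4K)$. In that case $V^{\rm AVG}\le(1+o(1))v(R)$.

**Width.** Apply an $\epsilon$-normal procedure to the log. Let $Z$ and $Z'$ be its studentized statistics centered at $\psi(Q)$ and $\psi(Q')$. Lemma 6 applies to them with $\delta=\epsilon+\eta$. With probability at least $1-p-o(1)$,
$$Z-Z'=\psi(d)/\hat V^{1/2}\ge(2-o(1))\,a/\Omega .$$
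Passing to the nearby mixture changes the mean of a variable with values in $[0,1/\delta]$ by at most $\eta/\delta$. Hence
$$\frac{c(\delta)}{2\delta}\le\frac{\sup\mathbb E\Omega}{(2-o(1))\,a}+\frac{\eta+p+o(1)}{\delta},$$
where the supremum is over experiments. The claim follows from the continuity of $c$. ∎

### A.3 Checkpoints and reflections

Suppose that $x\to\infty$, and let $\lambda\ge4$ be an integer. The *checkpoints* are the numbers $\lceil Tx^{-1/2}\rceil\lambda^j$, $j\ge0$, that do not exceed $Tx^{-1/4}$. For the values of $\lambda$ used below, their number is $J\sim\log x/(4\log\lambda)$. Every checkpoint $n$ is $o(T)$ and satisfies
$$\sqrt{m/n}\le C\epsilon x^{-1/4}.\tag{7}$$

For a given stream, let $u_n=n^{-1/2}\sum_{i\le n}\xi_i$. The inequality of Gebelein (1941) states that $|\mathrm{Cov}(F(u),F(u'))|\le|r|\,\mathrm{Var}\,F(u)$ for square-integrable $F$ and jointly Gaussian standard normals $u,u'$ with correlation $r$. At checkpoints $j$ steps apart, the correlation is at most $2^{-j}$. Let $S$ count the checkpoints, among any $J'$ of them, at which $u_n$ lies in a given set of normal probability $q$. Then
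$$\mathbb ES=J'q,\qquad \mathrm{Var}\,S\le3J'q.\tag{8}$$

The *reflection at $n$* subtracts $2u_n/\sqrt n$ from each of the first $n$ entries of the stream. It is an orthogonal involution, so it preserves the law of the stream. It reverses the sign of $u_n$. For $n'<n$, it moves $u_{n'}$ by $2|u_n|\sqrt{n'/n}$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

**Lemma 8.** *Let $\bar\xi_n$ and $\bar\xi'_n$ be the running means of two streams, and let $1\le n_*\le T$. Then $\mathbb E\sup_{n\ge n_*}|\bar\xi_n|\le2/\sqrt{n_*}$. Let $M$ be the maximum, over $n,n'\in[n_*,T]$, of either $\sqrt n|\bar\xi_n|$ or $|\bar\xi_n-\bar\xi'_{n'}|/\sqrt{1/n+1/n'}$. For $\gamma\in(0,1]$ and $z>0$,*
$$\mathbb P(M>z)\le C_\gamma\log(eT/n_*)\,e^{-z^2/(2+2\gamma)}.$$

*Proof.* By comparing covariances, we may write $\bar\xi_n=B(1/n)$ and $-\bar\xi'_n=B'(1/n)$ for independent Brownian motions $B,B'$. Doob's inequality gives the first claim.

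For the second, consider pairs $v,v'\ge0$ with $1/T\le v+v'\le2/n_*$. If $2^{-j}\le v+v'<2^{1-j}$, round both coordinates up to multiples of $\gamma2^{-j-1}$. This produces at most $C_\gamma\log(eT/n_*)$ pairs $(\bar v,\bar v')$, and $\bar v+\bar v'\le(1+\gamma)(v+v')$.

The variable $\sup_{[0,\bar v]}B+\sup_{[0,\bar v']}B'$ has the law of $|B(\bar v)|+|B'(\bar v')|$, which is a maximum of four $\mathcal N(0,\bar v+\bar v')$ variables. A union bound over the pairs and both signs completes the proof. ∎

**The pilot.** Defined through the streams, $Z_0=(\hat\psi_0-\psi)/V_0^{1/2}$ is exactly standard normal. By (6), the pilot is complete except with probability $o(\epsilon)$. Reporting it gives $\Omega\le\sqrt{T/n_0}=O(T^{\alpha/2})$.

**Accuracy of (4).** Fix $\gamma$ and let $x\to\infty$. Let $M_0$ and $M$ be the maxima of $|\hat\psi_1-\psi|$ and $|\hat\psi_1-\psi|/V_1^{1/2}$ over all post-pilot sample sizes in $[n_*,T]$. They depend only on the stream entries after the pilot, so they are independent of $Z_0$. Since $T/n_*\le Cx$, Lemma 8 gives
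$$\mathbb EM_0/V_0^{1/2}\le C\epsilon/\sqrt\ell=o(\epsilon),\qquad \mathbb E(M/\ell-1)_+\to0 .$$

When (4) is used, the studentized statistic is
$$Z=\hat z+\frac{\epsilon_1}{\hat g}\cdot\frac{\hat\psi_1-\psi}{\ell V_1^{1/2}} .$$
It lies within $(\epsilon/\gamma)(M/\ell-1)_+$ of the chosen interval. Also, $|\hat U-\Phi(Z_0)|\le M_0/V_0^{1/2}$. Therefore
$$|\Phi(Z)-\Phi(Z_0)|\le D:=\epsilon_1+\frac\epsilon\gamma(M/\ell-1)_++M_0/V_0^{1/2}.$$
The same bound holds when the pilot is reported, since then $Z=Z_0$.

The variable $\Phi(Z_0)$ is uniform and independent of $D$. The approximation error is thus at most $\mathbb ED+o(\epsilon)=(1-\gamma+o(1))\epsilon$, which is eventually below $\epsilon$.

**Width of (4).** When the procedure reports the pilot or $(0,1/T)$, we have $\Omega\le C\sqrt\ell/\epsilon=o(\ell/\epsilon)$. Otherwise $V_1\le(1+n_0/n_*)V^{\rm AVG}$. The uniform continuity of $g$ and the bound on $|\hat U-\Phi(Z_0)|$ now give
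$$\mathbb E\Omega\le\big(c(\epsilon_1)+\gamma+o(1)\big)\,\ell/\epsilon_1,$$
uniformly over experiments. Letting $\gamma\to0$ completes the proof. ∎

### B.2 Proof of Proposition 3

Since $N_1+N_2=T$, we have $b_{N_1}=b_{N_2}=(V^{\rm AVG})^{-1/2}$. Thus, when both arms have been pulled,
$$b_{N_1}(\hat\Delta-\Delta)=\Xi:=\sum_{i\le N_1}s_i\xi_{1,i}-\sum_{i\le N_2}s_i\xi_{2,i}.$$
In time order, $\Xi=\sum_{t\le T}a_t\zeta_t$. Here $\zeta_t$ is the noise in period $t$, and $a_t$ is determined by $W_1,\dots,W_t$. Because $s_{T+1-i}=-s_i$, we have $\sum_ta_t^2=\kappa_T$ on every path.

For real $\theta$, the process $\exp\big(\mathrm i\theta\sum_{r\le t}a_r\zeta_r+\tfrac12\theta^2\sum_{r\le t}a_r^2\big)$ is a bounded martingale. Taking expectations at $T$ shows that $\Xi\sim\mathcal N(0,\kappa_T)$.

The function $b(v)=\sqrt{v(T-v)/T}$ satisfies $b'(v)^2=\frac1{4v}+\frac1{4(T-v)}-\frac1T$. By the Cauchy–Schwarz inequality,
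$$\kappa_T\le2s_1^2+\int_1^{T-1}b'(v)^2\,dv=1+\tfrac12\log(T-1).\qquad∎$$

### B.3 Proof of Theorems 2 and 4

**Lower bound.** Suppose that $y\to\infty$, so that $\log x\sim\alpha\log T$. Take $w^*=2$ and $\lambda=4$, which gives $J\asymp\log T$. Put $k=\lceil\epsilon^{-2}\log y\rceil$ and define $a$ by $1-\Phi(a)=k/J$. Then $a\sim\sqrt{2\log y}$.

Define laws $\nu^\pm$ on records as follows. Choose a checkpoint $n$ uniformly, request arm 1 at all checkpoints up to $n$, and condition the noise on $\pm u_n\ge a$. With respect to counting measure on $n$ and the Gaussian law of the stream, $\nu^\pm$ has density $k^{-1}\mathbf 1\{\pm u_n\ge a\}$.

Compare this with the strategy that draws $i$ uniformly from $\{1,\dots,k\}$ and requests arm 1 at successive checkpoints. It halts the $i$-th time that $\pm u_n\ge a$, or at the last checkpoint. Its density is at least that of $\nu^\pm$, except at exceedances after the $k$-th. Let $S$ count all exceedances. By (8), the total variation distance is at most
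$$\mathbb E(S-k)_+/k\le\sqrt{3/k}=o(\epsilon).$$

Let $R\sim\nu^+$ and $d_1=2u_n/\sqrt n$. By reflection, $R-d\sim\nu^-$, so condition (a) of Theorem 7 holds. Condition (b) follows from (7) and $\mathbb E[u_n\mid u_n\ge a]\le a+1$. Condition (c) holds with $p=0$ for either target, since $v(R)=1/n$. This proves the lower bound when $y\to\infty$.

That bound holds along every sequence, so there is a $y_0$ such that $\omega_T(\epsilon)\ge1/\epsilon$ whenever $y\ge y_0$. Since $\omega_T$ is nonincreasing in $\epsilon$, it follows that $\omega_T(\epsilon)\gtrsim\sqrt{\log T}$ when $y=O(1)$.

**Upper bound for bounded $y$.** For $\Delta$, use Proposition 3 and (6). Here and below, report $(0,1/T)$ if a relevant arm is never pulled.

For $Q(1)$, take $s_i=\sqrt i-\sqrt{i-1}$, so that $\kappa:=\sum_{i\le T}s_i^2\le1+\frac14\log T$. With an independent standard normal $\zeta$, report
$$\hat\psi=N_1^{-1/2}\Big\{\sum_{i\le N_1}s_iY_{1,i}+\Big(\sum_{N_1<i\le T}s_i^2\Big)^{1/2}\zeta\Big\},\qquad \hat V=\kappa/N_1 .$$
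The total variance is $\kappa$ on every path, so the argument of Section B.2 applies.

**Upper bound for $y\to\infty$.** If $\epsilon\ge(\log T)^{-1/4}$, then $\log y\asymp\log\log x$ and Proposition 1 suffices. It also gives the sharp constant when $\log(1/\epsilon)=o(\log\log T)$, since then $\log y\sim\log\log x$.

Assume from now on that $\epsilon<(\log T)^{-1/4}$. We correct the sample mean using only those contrasts between early and late outcomes that are unusually large.

Put $a=2\sqrt{\log y}$ and $L=Aa/\epsilon$, where $A\ge1$ is a constant to be chosen. The constants $C$ below do not depend on $A$. Fix a smooth odd function $\chi_0$ that is the identity on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$\chi(r)=a\chi_0(r/a),\qquad \bar\chi(r)=r-\chi(r).$$
Then $|\chi|\le Ca$ and $|\chi'|,|\chi''|\le C$, and $\bar\chi$ vanishes on $[-a,a]$.

For $1\le j\le J_0:=\lceil\log_2T\rceil+1$, the $j$-th *contrast* of a sequence $(v_i)$ is
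$$2^{-j/2}\Big(\sum_{i\le2^{j-1}}v_i-\sum_{2^{j-1}<i\le2^j}v_i\Big).$$
These functionals are orthonormal and vanish on constants. In particular, the contrasts $r_{w,j}$ of the streams are independent standard normals.

Extend the observed outcomes of each relevant arm by simulated values, each equal to the arm's sample mean plus fresh standard normal noise. Let $\tilde r_{w,j}$ be the contrasts of the extended sequence. For the analysis, we may identify the fresh noise with the unobserved part of the stream. Write $U_w$ for $\sqrt{N_w}$ times the error of the sample mean. Then
$$\tilde r_{w,j}=r_{w,j}-\theta_{w,j}U_w,\qquad \theta_{w,j}=\frac{\min\{N_w,(2^j-N_w)_+\}}{\sqrt{N_w2^j}},\qquad \tfrac12\le\sum_j\theta_{w,j}\le4 .$$

Let $\beta_w=\sqrt{N_w}\sum_j\theta_{w,j}$, and let $\beta$ be its value for the relevant arm with the fewest pulls. Below, $\pm$ means $+$ for arm 1 and $-$ for arm 2. Define
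$$X=L^{-1}\sum_{w,j}\pm\bar\chi(r_{w,j}),\qquad \sigma^2=1-\mathrm{Var}\,X .$$
For a standard normal $r$,
$$J_0\,\mathbb E\big[\bar\chi(r)^2+|\bar\chi(r)|^3\big]\le CJ_0a^2y^{-2}=o(L^2),\tag{9}$$
so $\sigma\to1$. With an independent standard normal $\zeta$, report
$$\hat V^{1/2}=L/\beta,\qquad \hat\psi=\hat\psi^{\rm AVG}+\hat V^{1/2}\Big(L^{-1}\sum_{w,j}\pm\bar\chi(\tilde r_{w,j})+\sigma\zeta\Big).$$
This procedure has $\Omega\le2L$, which is of the required order. It remains to check its accuracy.

**Expansion.** The studentized statistic is $Z=X+\sigma\zeta+(D+E)/L$, where
$$D=\sum_{w,j}\pm\big\{\chi(r_{w,j})-\chi(r_{w,j}-\theta_{w,j}U_w)\big\},\qquad E=\sum_w\pm(\beta-\beta_w)U_w/\sqrt{N_w}.$$
On the event that a relevant arm is never pulled, set $D=E=0$. By (6), this changes probabilities by $o(1/T)$.

For an arm value, $E=0$. For $\Delta$, the term $E$ involves only the more sampled arm, which has at least $T/2$ pulls because $K=2$. Lemma 8 then gives $\mathbb E|E|\le C$.

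Next, $|D|\le C\sum_w|U_w|$, and Lemma 8 with $n_*=1$ gives $\mathbb EU_w^2\le C\log\log T\le CL$.

Let $F(v)=\Phi((z-v)/\sigma)$. Its first three derivatives are bounded uniformly in $z$. Lindeberg's replacement argument and (9) give $|\mathbb EF(X)-\Phi(z)|\le C/L$. A Taylor expansion now yields
$$\mathbb P(Z\le z)=\Phi(z)+L^{-1}\,\mathbb E[F'(X)D]+O(1/L).\tag{10}$$

**The first-order term.** Condition on the log. The contrasts are then jointly Gaussian and independent across arms. Fix an arm and drop its subscript.

Terms of $D$ with $2^j\le N$ vanish. At most one term has $N<2^j<2N$, and it is bounded by $Ca$. If $2^j\ge2N$, then $r_j$ has conditional mean $\mu_j=\theta_jU$ and conditional variance at most one. So $\tilde r_j$ is centered, and $\chi(\tilde r_j)$ has mean zero.

For these last terms, the mean of $\chi(r_j)$ is at most $C|\mu_j|$ in absolute value. When $|\mu_j|\ge4a$, it is also at most $Ca/\mu_j^2$, by Chebyshev's inequality. The $\mu_j$ form a geometric sequence with ratio $2^{-1/2}$. Summing gives $|\mathbb E[D\mid\text{log}]|\le Ca$.

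The conditional covariance matrix $\Sigma$ of the contrasts vanishes in rows with $2^j\le N$. Its other off-diagonal entries satisfy $|\Sigma_{ij}|\le N2^{-(i+j)/2}$. Its absolute row sums are therefore at most 5.

We use the standard Gaussian covariance identity
$$\mathrm{Cov}(F_1(r),F_2(r))=\int_0^1\mathbb E\langle\Sigma\nabla F_1(r),\nabla F_2(r^\rho)\rangle\,d\rho,$$
valid for smooth Lipschitz $F_1,F_2$, where $r^\rho$ is a $\rho$-correlated copy of $r$. The partial derivatives of $F'(X)$ are at most $C/L$, and the $j$-th partial derivative of $D$ is at most $C\theta_j|U|$. Hence
$$|\mathrm{Cov}(F'(X),D\mid\text{log})|\le C\sum_w|U_w|/L .$$

Together these bounds give $|\mathbb E[F'(X)D]|\le Ca$. By (10), the approximation error is at most $Ca/L=C\epsilon/A$. Choosing $A$ large completes the proof. ∎

### B.4 Proof of Theorem 5

**Overview.** Proposition 1 gives the upper bounds. The lower bound for bounded $x$ follows from the case $x\to\infty$ by monotonicity, as in Section B.3. So let $x\to\infty$. We construct two strategies whose records can be matched exactly, and then apply Theorem 7 with $w^*=3$.

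Fix $\gamma\in(0,1)$ and an integer $k\ge9$. Set
$$H=k^2+1,\qquad a=(1-\gamma)\sqrt{2\log\log x},\qquad \lambda=\lceil\log x\rceil^4 .$$

**Rounds.** Split the checkpoints into $H$ consecutive groups, each of size at least $\lfloor J/H\rfloor$. Round $h$ uses group $h$ and stream $w_h$, where $w_h=1$ for odd $h$ and $w_h=2$ for even $h$.

Let $\tau_h$ be the first checkpoint of group $h$ at which this stream has $a\le|u_n|\le2a$, with $\tau_h=\infty$ if there is none. When $\tau_h<\infty$, put $\sigma_h=(-1)^{h+1}\mathrm{sign}(u_{\tau_h})$, and let $\rho_h$ reflect stream $w_h$ at $\tau_h$.

A reflection might alter the results of earlier rounds. We exclude this by defining events $G_h$ recursively. Let $G_{-1}$ and $G_0$ be the whole space. The streams $\xi$ belong to $G_h$ if all of the following hold:

- $\tau_h<\infty$;
- both $\xi$ and $\rho_h\xi$ belong to $G_{h-2}$;
- $\rho_h$ leaves $\tau_h$ unchanged, as well as $(\tau_i,\sigma_i)$ for every $i<h$.

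The event $G_h$ depends only on stream $w_h$. On $\{\tau_h=n\}$, it depends only on the first $n$ entries of that stream. The definition is symmetric in $\xi$ and $\rho_h\xi$. So $\rho_h$ is a measure-preserving involution of $G_h$ that reverses $\sigma_h$.

We claim that $\mathbb P(G_h)\to1$ for each $h\le H$. The set $\{a\le|u|\le2a\}$ has normal probability $q=(\log x)^{-(1-\gamma)^2+o(1)}$, so $Jq\to\infty$. By (8), all $\tau_h$ are finite with probability tending to one.

The reflection $\rho_h$ moves $u_n$ at each earlier checkpoint by at most $\varrho=4a/\sqrt\lambda$, and $\varrho<a$. By induction on $h$, the event $G_h$ therefore holds whenever stream $w_h$ satisfies two conditions:

- $\tau_h,\tau_{h-2},\dots$ are finite;
- at every checkpoint $n\le\tau_h$, the distance from $|u_n|$ to $\{a,2a\}$ exceeds $h\varrho$.

Indeed, the reflected stream then has the same $\tau_h$, the same earlier times and signs, and a margin greater than $(h-1)\varrho$. The margin condition fails with probability $O(JH\varrho)=o(1)$. This proves the claim.

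**Counting sign changes.** Put $S_h^\pm=0$ for $h\le0$. For $h\ge1$, on $G_h\cap G_{h-1}$, let
$$S_h^+=\tfrac12\mathbf 1\{\sigma_1=-1\}+\#\{2\le i\le h:(\sigma_{i-1},\sigma_i)=(+1,-1)\}.$$
Define $S_h^-$ in the same way with all signs reversed. Their difference telescopes:
$$S_h^--S_h^+=\tfrac12\sigma_1+\tfrac12\sum_{i=2}^h(\sigma_i-\sigma_{i-1})=\tfrac12\sigma_h.\tag{11}$$

**The two strategies.** To *play* round $h$ is to request arm $w_h$ at the checkpoints of group $h$, in order, until $\tau_h$ is reached or the group is exhausted. The round *succeeds* if $G_h$ holds, which can be decided from the revealed noise.

The *base rule* plays round $h\le H$ if all earlier rounds were played and succeeded, and $S_{h-2}^+\le k-3$. Otherwise it halts. Under this rule, round $h$ is played and succeeds on the event
$$A_h=G_h\cap G_{h-1}\cap\{S_{h-2}^+\le k-3\}.$$
Let $A_0$ be the whole space and let $A_{H+1}=\emptyset$. The events $A_h$ decrease in $h$, and $S_h^\pm<k$ on $A_h$.

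Because the rule uses $S^+_{h-2}$, which does not involve $\sigma_{h-1}$ or $\sigma_h$, we have two invariances:

- $A_h$ is invariant under $\rho_h$ and, if $h\ge2$, under $\rho_{h-1}$. These reflections act on different streams and fix $\sigma_1,\dots,\sigma_{h-2}$.
- $A_h\setminus A_{h+1}$ is invariant under $\rho_h$. The event $G_{h+1}$ concerns the other stream, and $\rho_h$ fixes $S_{h-1}^+$.

Strategy $\pm$ draws a seed uniformly from $(0,k)$ and follows the base rule. It *halts early* after the first successful round in which $S_h^\pm$ reaches the seed.

**Matching the records.** Given the streams, strategy $+$ halts early after round $h$ with probability $\mathbf 1_{A_h}(S_h^+-S_{h-1}^+)/k$. On $A_h\setminus A_{h+1}$, it never halts early with probability $1-S_h^+/k$. Using (11) to split the latter probability, we obtain four kinds of piece.

| Piece | Probability given the streams | Map |
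|---|---|---|
| (i) Early halt after round $h\ge2$ | $\frac1k\mathbf 1\{A_h,\ \sigma_{h-1}=+1,\ \sigma_h=-1\}$ | $\rho_{h-1}\rho_h$ |
| (ii) Early halt after round 1 | $\frac1{2k}\mathbf 1\{A_1,\ \sigma_1=-1\}$ | $\rho_1$ |
| (iii) No early halt, $h\ge1$ | $\frac1{2k}\mathbf 1\{A_h\setminus A_{h+1},\ \sigma_h=+1\}$ | $\rho_h$ |
| (iv) No early halt, $h\ge0$ | $\big(1-\max\{S_h^+,S_h^-\}/k\big)\mathbf 1\{A_h\setminus A_{h+1}\}$ | identity |

Strategy $-$ has the same decomposition with the signs in (i)–(iii) reversed. By the two invariances, each listed map carries its piece of strategy $+$ exactly onto the corresponding piece of strategy $-$. It also leaves the requests unchanged.

Each reflection in the table takes place at the largest request made to its stream. On the record, it therefore acts by subtracting a constant $d_w$ from all revealed entries of that stream. We set the other coordinates of $d$ to zero, with one exception. In piece (ii) no entry of stream 2 has been revealed, so we are free to set $d_2=d_1$.

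Let $R$ be the record of strategy $+$, drawn together with its piece. Then $R-d$ has exactly the law of the record of strategy $-$. This is condition (a) of Theorem 7. By (7),
$$\sqrt m\,\|d\|_1\le Ca\epsilon x^{-1/4}=o(\epsilon),$$
which is condition (b).

**Separation.** The reflection $\rho_h$ contributes $2\sigma_h|u_{\tau_h}|/\sqrt{\tau_h}$ to $\psi(d)=d_1-d_2$. Thus $\psi(d)>0$ in piece (iii). In pieces (ii) and (iv), $\psi(d)=0$ by construction. In piece (i), we have $\tau_h\ge\lambda\tau_{h-1}$ and $v(R)=1/\tau_{h-1}+1/\tau_h$, so
$$\psi(d)\ge\frac{2a}{\sqrt{\tau_{h-1}}}-\frac{4a}{\sqrt{\tau_h}}\ge(1-o(1))\,2a\sqrt{v(R)} .$$

It remains to show that the pieces of kind (i) carry most of the mass. By invariance, the four values of $(\sigma_{h-1},\sigma_h)$ are equally likely on $A_h$. These pieces therefore have total mass $\sum_{h=2}^H\mathbb P(A_h)/(4k)$. As this is at most one, $\mathbb P(A_H)\le4k/(H-1)=4/k$.

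So with probability at least $1-4/k-o(1)$, every $G_h$ holds and $A_H$ fails. On that event, the base rule reaches a successful round with $S_h^+>k-3$. Every seed in $(\frac12,k-3]$ then produces an early halt of kind (i). These pieces thus have total mass at least $1-8/k-o(1)$.

Condition (c) now holds with $p=8/k+o(1)$ and with $(1-o(1))a$ in place of $a$. Theorem 7 gives
$$\omega_T(\epsilon)\ge\Big(c(\epsilon)-\frac{16}k-o(1)\Big)\frac{(1-\gamma)\sqrt{2\log\log x}}{\epsilon}.$$
Since $c$ is bounded away from zero, letting $k\to\infty$ and $\gamma\to0$ completes the proof. ∎
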